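# A SHORT PROOF OF THE SUBEXPONENTIAL BOUND FOR ABSTRACT OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Abstract Optimization Problem (AOP), the subsets of an $n$-element set are totally ordered, and the smallest one has to be found by asking an oracle for improvements. Gärtner proved that a randomized algorithm can do this with an expected number of
$$e^{2\sqrt n+O(\sqrt[4]{n}\ln n)}$$
queries. We prove his theorem by induction on the size of the ground set. The induction step applies to *pivoting* algorithms, which ask for improvements only of a given start set and of earlier answers, and which finish by having the oracle confirm the optimum. Any such algorithm for fewer than $r$ elements, used as a black box, yields one for fewer than $r+\ell$ elements, and the query bound grows by a factor of at most $6r\ell e^{\ell/\sqrt r}$. The analysis needs a single recurrence, in one variable and with constant coefficients. The argument also lowers the error term to $O(\sqrt[4]{n}\sqrt{\ln n})$, and it reproves the $e^{\sqrt{(2+o(1))n}}$ bound of Hansen and Zwick for acyclic unique sink orientations of the $n$-cube.

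**Key words.** local optimization, randomized algorithm, subexponential bound, self-reduction, unique sink orientation

**AMS subject classifications.** 68Q25, 68W20, 90C27

## 1. Introduction.

**Optimization by local improvement.** Linear programming, the distance between two convex polytopes and the smallest ball enclosing a point set have a feature in common. A solution is described by a subset of the input, and a subset that is not optimal can be improved at small cost. Gärtner [1] isolated this feature in his Abstract Optimization Problems. Here the subsets of an $n$-element set $H$ carry an unknown total order. Given $F\subseteq G\subseteq H$, an oracle names a subset of $G$ that is smaller than $F$, if there is one.

Gärtner showed that a deterministic algorithm needs $2^n-1$ queries in the worst case to find the smallest set, whereas $e^{2\sqrt n+O(\sqrt[4]{n}\ln n)}$ queries in expectation suffice for a randomized one. From this he derived subexponential bounds for the two nonlinear problems above. Our subject is the proof of the upper bound.

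**The difficulty and a way around it.** The basic strategy is to delete a random element, solve the remaining problem, and continue from its solution. The deleted element must be one that some improvement of the current set avoids, and the choice must be made from a large pool of such elements. Filling the pool is itself an optimization problem. In [1], one recursive procedure both fills the pool and uses it, and the size of the pool changes from call to call. Most of the technical work there comes from this interplay.

We separate the two tasks. A pool of a *fixed* size $r$ can be filled by an algorithm for AOPs with fewer than $r$ elements, and the induction hypothesis supplies such an algorithm. Its inner workings play no role. It remains to count how often the pool is filled, and since $r$ is fixed, a geometric series does this.

Section 2 gives the definitions and states the results, and Section 3 proves them. The whole proof of the upper bound is in Subsection 3.2 and uses no outside result. Section 4 applies the argument to cubes, and Section 5 is a brief discussion. We first review the earlier proofs and say what we take from them.

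**Abstract Optimization Problems.** The first subexponential algorithms of this kind were designed for linear programming by Kalai [6] and by Matoušek, Sharir & Welzl [7]. The surveys [2, 3] treat them together with AOPs. The ranking argument in our Lemma 3.3 comes from [6, 7]. Free elements, their witnesses, and the search for a new free element through an interval of sets are from [1], where the search is credited to an idea of Kalai.

Beyond these ingredients, the proof in [1] uses a three-argument recursion with two ways of terminating, a notion of dimension for triples, and a recurrence in two variables. The solution of this recurrence is bounded by a product of two auxiliary functions. One of them is shown to be quasipolynomial, the other is estimated through an explicit binomial sum, and finally the sampling ratio is optimized. None of these steps is needed here.

**Linear programs and cubes.** Hansen & Zwick [4] extended Gärtner's results to linear programs and LP-type problems. Recently they gave a simpler version for acyclic unique sink orientations of cubes [5], which is the closest work to ours. Their pool sizes come from a fixed sparse sequence, so the idea of keeping the size constant over many calls is theirs. In [5] they also reach a recurrence in one variable,
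$$F(k)=F(m_k)+F(k-1)+\frac1{2m_k}\sum_{i=1}^{m_k}F(k-i),$$
where $m_k$ is the last member of the sequence below $k$.

To obtain it, they give every call a target number of facets to discover. Discoveries are reported to all pending calls, and a call with a large target is shown to behave like one with a smaller target. The recurrence is then split into two factors as in [1]. (This describes Sections 5 and 6 of [5]. Section 7 there has a variant without a tuned constant, which our comparison does not cover.) The result of [5] is stated for cubes only.

What we add is the black-box reduction of Theorem 2.5. It makes the targets, the reports and the splitting unnecessary. To allow a direct comparison, Section 4 derives the bound of [5] in this way.

## 2. Basics and Terminology.

We write $G-h$ for $G\setminus\{h\}$.

DEFINITION 2.1 ([1]). *An AOP $(H,<,\Phi)$ consists of a finite set $H$, a total order $<$ on $2^H$, and an oracle $\Phi$. Let $\mathrm{opt}(G)$ denote the smallest subset of $G$ in this order. The oracle maps every pair $F\subseteq G\subseteq H$ to a subset of $G$, with*
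$$\Phi(F,G)=F\ \text{ if } F=\mathrm{opt}(G),\qquad \Phi(F,G)<F\ \text{ otherwise.}$$
*The task is to find $\mathrm{opt}(H)$, with access to the order only through $\Phi$.*

All expectations refer to the coin flips of the algorithm on a fixed AOP. Our algorithms have the following form.

DEFINITION 2.2. *A* pivoting algorithm *receives a start set $F\subseteq H$ and obeys two rules.*

*(i) The first argument of each query is $F$ or the answer to an earlier query.*

*(ii) The last query has the form $(X,H)$ and is answered by $X$. The output is this set $X=\mathrm{opt}(H)$.*

By rule (i), every answer is $\le F$. A query bound for a pivoting algorithm is always meant to hold for every start set.

THEOREM 2.3. **(Deterministic lower bound [1])** *A deterministic algorithm that solves all AOPs on an $n$-element set makes at least $2^n-1$ queries on one of them.*

THEOREM 2.4. **(Randomized upper bound)** *There is a randomized pivoting algorithm that solves every AOP with $n\ge1$ elements using an expected number of at most*
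$$e^{2\sqrt n+\frac74\sqrt[4]{n}\ln n+18\sqrt[4]{n}}$$
*queries. A variant needs only $e^{2\sqrt n+O(\sqrt[4]{n}\sqrt{\ln n})}$ queries in expectation.*

Either bound implies the main theorem of [1] (Theorem 3.3 there). Either also implies its more precise form with exponent $2\sqrt n+2\sqrt[4]{n}\ln n+O(\ln^2n)$ (Theorem 4.11 there). Both bounds follow by repeating one step.

THEOREM 2.5. **(Induction step)** *Let $r,\ell\ge1$ be integers. Suppose that a pivoting algorithm $\mathcal A$ solves every AOP with fewer than $r$ elements using at most $t$ queries in expectation. Then some pivoting algorithm solves every AOP with fewer than $r+\ell$ elements using at most*
$$6r\ell\,e^{\ell/\sqrt r}\,t$$
*queries in expectation.*

## 3. Bounds for Abstract Optimization Problems.

### 3.1. The Deterministic Lower Bound.

For completeness we give the adversary argument of [1], with the order made explicit. The upper bound does not depend on it.

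The adversary keeps a list of distinct subsets of $H$, initially empty. Call a total order *compatible* if the list is decreasing in it and all unlisted sets lie below all listed ones. Appending a set to the list can only shrink the family of compatible orders.

A repeated query receives its old answer. On a new query $(F,G)$, the adversary first appends $F$ unless it is already listed. It then answers with an unlisted subset of $G$ if there is one, and otherwise with the subset of $G$ that was listed last. In every compatible order, an answer of the first kind is smaller than $F$, and an answer of the second kind is $\mathrm{opt}(G)$. Hence every compatible order gives an AOP that agrees with all answers so far, if we put $\Phi(F,G)=\mathrm{opt}(G)$ for the pairs not yet asked.

After fewer than $2^n-1$ queries, at least two sets are unlisted, and each is the minimum of some compatible order. So a correct algorithm cannot have stopped. Fixing a compatible order after $2^n-1$ queries gives the AOP claimed in Theorem 2.3. □

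### 3.2. The Randomized Upper Bound.

Fix $r$, $\mathcal A$ and $t$ as in Theorem 2.5, and note that $t\ge1$ by rule (ii). Fix also an AOP $(H,<,\Phi)$.

For $F\subseteq G\subseteq H$, call $h\in G$ *free* in $(F,G)$ if
$$\mathrm{opt}(G-h)<F.$$
A *witness* for $h$ is a set $F_h\subseteq G-h$ with $F_h<F$. (In [1] these inequalities are not strict.) We first use $\mathcal A$ to find $r$ free elements, and then recurse on a random one of them.

**Using the smaller algorithm.** The sets between $E$ and $G$ form a copy of $2^{G-E}$. We can run $\mathcal A$ on this copy until the oracle leaves it.

LEMMA 3.1. *Let $E\subseteq F\subseteq G$ and $|G-E|<r$. With at most $t$ queries in expectation, all obeying rule (i), we can obtain an answer $Z\subseteq G$ with $Z\le F$ such that either $E\not\subseteq Z$, or the last query showed $\Phi(Z,G)=Z$.*

*Proof.* Define an AOP on $G-E$ as follows. Put $X\prec X'$ if $X\cup E<X'\cup E$. For a query $(X,Y)$, let $Z=\Phi(X\cup E,Y\cup E)$. The answer is $Z-E$ if $E\subseteq Z$, and the $\prec$-smallest subset of $Y$ otherwise. In both cases the answer is legal for $\prec$.

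Run $\mathcal A$ on this AOP from $F-E$, spending one query to $\Phi$ on each of its queries, and break off as soon as some $Z$ fails to contain $E$. This is an initial part of a run of $\mathcal A$ on a fixed AOP, so its expected length is at most $t$. Rule (i) for $\mathcal A$ carries over to the queries to $\Phi$, so all their answers are $\le F$. If we never break off, rule (ii) for $\mathcal A$ says that the last query showed $\Phi(Z,G)=Z$. □

Denote the resulting set $Z$ by INTERVAL$(E,F,G)$. Repeated calls fill a pool $D$ of free elements.

```
COLLECT(F, G)
1  F' ← Φ(F, G)
2  if F' = F then return F as the optimum
3  D ← G − F';  F_h ← F' for all h ∈ D
4  while |D| < r
5     do Z ← INTERVAL(G − D, F', G)
6        if G − D ⊆ Z then return Z as the optimum
7        take any h ∈ (G − D) − Z;  D ← D ∪ {h};  F_h ← Z
8  return r elements h of D, each with its set F_h
```

LEMMA 3.2. COLLECT$(F,G)$ *returns either $\mathrm{opt}(G)$, confirmed by its last query, or $r$ elements that are free in $(F,G)$, with witnesses. It makes at most $2rt$ queries in expectation.*

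*Proof.* In line 5 we have $G-D\subseteq F'$ and $|D|<r$, so Lemma 3.1 applies and justifies line 6. Each $F_h$ is a subset of $G-h$ with $F_h\le F'<F$. The loop is executed at most $r$ times, so the expected number of queries is at most $1+rt\le2rt$. □

**The larger algorithm.** On the start set $F$, the new algorithm calls SOLVE$(F,H)$.

```
SOLVE(F, G)                              ▷ returns opt(G)
1  run COLLECT(F, G); if it finds opt(G), return this set
2  draw h uniformly from the r elements found
3  F* ← SOLVE(F_h, G − h)
4  return SOLVE(F*, G)
```

LEMMA 3.3. SOLVE$(F,G)$ *returns $\mathrm{opt}(G)$. Suppose that $(F,G)$ has $k$ free elements and that line 2 is reached. Then the pair in line 3 has at most $k-1$ free elements, and the pair in line 4 has at most $k-i$, where $i$ is uniform in $\{1,\dots,r\}$ given the outcome of line 1.*

*Proof.* We use induction on $k$. By Lemma 3.2 we may assume that line 2 is reached, so $k\ge r$.

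If $g$ is free in $(F_h,G-h)$, then $g\ne h$ and
$$\mathrm{opt}(G-g)\le\mathrm{opt}(G-h-g)<F_h<F.$$
So $g$ is one of the $k-1$ free elements of $(F,G)$ other than $h$. By induction, line 3 yields $F^*=\mathrm{opt}(G-h)<F$.

Number the $r$ elements found in line 1, before the draw, so that
$$\mathrm{opt}(G-h_1)\ge\mathrm{opt}(G-h_2)\ge\dots\ge\mathrm{opt}(G-h_r).$$
Then $h=h_i$ for a uniformly distributed $i$. Since $F^*<F$, every element free in $(F^*,G)$ is free in $(F,G)$. Since $F^*=\mathrm{opt}(G-h_i)$, none of $h_1,\dots,h_i$ is free in $(F^*,G)$. So at most $k-i$ free elements remain, and by induction line 4 returns $\mathrm{opt}(G)$. □

**Counting the draws.** For $j\ge1$, let $N(j)$ be the largest expected number of draws, recursive calls included, that SOLVE makes on a pair with fewer than $r+j$ free elements. A pair with fewer than $r$ free elements causes no draw, so we put $N(j)=0$ for $j\le0$. Lemma 3.3 gives
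$$N(j)\le1+N(j-1)+\frac1r\sum_{i=1}^rN(j-i)\qquad(j\ge1).\tag{1}$$

LEMMA 3.4. *$N(j)\le j\,e^{j/\sqrt r}$ for all $j\ge0$.*

*Proof.* Let $\lambda=e^{1/\sqrt r}$. We have $(\lambda-1)(1-\lambda^{-1})=2\cosh(1/\sqrt r)-2\ge1/r$, and therefore
$$\lambda^{-1}+\frac1r\sum_{i\ge1}\lambda^{-i}=\lambda^{-1}+\frac1{r(\lambda-1)}\le1.$$
Let $j\ge1$. By induction, $N(j-i)\le(j-1)\lambda^{j-i}$ for all $i\ge1$. Now (1) yields $N(j)\le1+(j-1)\lambda^j\le j\lambda^j$. □

*Proof of Theorem 2.5.* SOLVE$(F,H)$ obeys rule (i), because the sets $F'$, $F_h$ and $F^*$ from which its subroutines start are earlier answers. It obeys rule (ii), because it ends with a call of COLLECT that finds $\mathrm{opt}(H)$.

Each draw causes two further calls of SOLVE. If $|H|<r+\ell$, the expected number of calls is therefore at most
$$1+2N(\ell)\le3\ell e^{\ell/\sqrt r}.$$
Each call runs COLLECT once, with fresh coin flips. Whatever has happened before, this costs at most $2rt$ queries in expectation. Multiplying the two bounds proves the theorem. □

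**Completing the induction.** We apply the step along the fourth powers.

*Proof of Theorem 2.4.* One query solves the AOP with no elements. Starting from this algorithm, apply Theorem 2.5 for $q=1,\dots,m$, where $m=\lfloor\sqrt[4]{n}\rfloor$, with
$$r=q^4,\qquad \ell=(q+1)^4-q^4=4q^3+6q^2+4q+1.$$
Here $6r\ell\le90q^7$ and $\ell/\sqrt r\le4q+11$. The final algorithm handles $n<(m+1)^4$ elements, and its expected number of queries is at most
$$\prod_{q=1}^m90q^7e^{4q+11}\le(90m^7)^m\,e^{2m^2+13m}\le e^{2\sqrt n+\frac74\sqrt[4]{n}\ln n+18\sqrt[4]{n}}.$$
This proves the first bound, and with it Gärtner's theorem.

The variant takes longer steps. Let $n\ge2$, $s=\lceil\ln n\rceil$ and $m=\lfloor\sqrt[4]{n}/\sqrt s\rfloor$. For fewer than $s^2$ elements, repeating $F\leftarrow\Phi(F,H)$ until nothing changes is a pivoting algorithm with at most $2^{s^2}$ queries. For $q=1,\dots,m$, pass from $r=s^2q^4\le n$ to $r+\ell=s^2(q+1)^4$. Now $6r\ell\le90n^2$ and $\ell/\sqrt r\le s(4q+11)$. As $n<s^2(m+1)^4$, the bound for $n$ elements becomes
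$$2^{s^2}(90n^2)^m\,e^{s(2m^2+13m)}\le e^{2\sqrt n+O(\sqrt[4]{n}\sqrt{\ln n})}.\qquad\square$$

## 4. Acyclic Unique Sink Orientations.

An *acyclic unique sink orientation* (AUSO) directs the edges of the $n$-cube so that there is no directed cycle and every face has exactly one sink. A query reveals the directions of the edges at one vertex. The same induction gives the main result of Hansen & Zwick [5], whose idea it is to sample from pairs of opposite facets.

THEOREM 4.1. *There is a randomized algorithm that finds the sink of every AUSO of the $n$-cube using $e^{\sqrt{2n}+O(\sqrt[4]{n}\ln n)}$ queries in expectation.*

*Proof.* Fix a total order of the vertices in which every edge points to its smaller end. The sink of a face is then its smallest vertex. For a vertex $u$ of a face $G$, call a coordinate $h$ of $G$ *free* in $(u,G)$ if each of the two facets of $G$ obtained by fixing $h$ contains a vertex $\le u$. Such a vertex is a *witness* for its facet. Suppose that $\mathcal A$ handles all dimensions below $r$ with at most $t$ expected queries, where $t\ge1$.

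A call on $(u,G)$ starts with $D=\emptyset$. While $|D|<r$, it uses $\mathcal A$ to find the sink $v\le u$ of the face through $u$ spanned by $D$, and it queries $v$. If $v$ is the sink of $G$, the call returns it. Otherwise an edge of $G$ leaves $v$ along a coordinate $h\notin D$. The two ends of this edge show that $h$ is free, and $h$ is added to $D$.

When $|D|=r$, the call draws one of the $2r$ corresponding facets uniformly. It finds the sink $v$ of this facet recursively, starting from the witness, and queries $v$. If $v$ is the sink of $G$, it is returned. Otherwise an edge of $G$ leads from $v$ to a vertex $w<v$, and a second recursive call is made on $(w,G)$.

Every coordinate that is free in one of the recursive calls is free in $(u,G)$. The first call loses the coordinate that was fixed. The second call takes place only for the $r$ facets that miss the sink of $G$. Sort these by decreasing sinks. If the $i$th is drawn, then $w$ is smaller than every vertex of the first $i$ facets, so their $i$ coordinates are not free in $(w,G)$.

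Thus the recursion terminates, and (1) holds with the coefficient $1/(2r)$ in place of $1/r$. The proof of Lemma 3.4 with $\lambda=e^{1/\sqrt{2r}}$ gives $N(j)\le je^{j/\sqrt{2r}}$. Apart from its recursive calls, each call costs at most $r(t+1)+1\le3rt$ expected queries. Hence all dimensions below $r+\ell$ can be handled with $9r\ell e^{\ell/\sqrt{2r}}t$ expected queries. Iterating along the fourth powers, with $m=\lfloor\sqrt[4]{n}\rfloor$, gives the bound
$$(135m^7)^m\,e^{(2m^2+13m)/\sqrt2}\le e^{\sqrt{2n}+O(\sqrt[4]{n}\ln n)}.\qquad\square$$

## 5. Discussion.

When the induction is unwound, the resulting algorithm belongs to the same family as those of [1, 4, 5, 6]. The gain is that the proof looks at only one level at a time. The shape of the bound can be read off from Theorem 2.5. Each additional element near size $r$ costs a factor $e^{1/\sqrt r}$, and these factors multiply to about $e^{2\sqrt n}$. Each of the roughly $\sqrt[4]{n}$ induction steps costs a further polynomial factor.

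The algorithm can replace Gärtner's in the geometric applications of [1]. The oracles used there accept only bases as first arguments and return bases, and by rule (i) a pivoting algorithm started from a basis asks about nothing else. The work per query is polynomial in $n$, since a query passes through at most $\sqrt[4]{n}$ simulations and every call of COLLECT or INTERVAL makes at least one query.

We have not improved the constant $2$ in the exponent. On cubes it drops to $\sqrt2$ because half of the facets in the pool contain the optimum. In an AOP every element of the pool may belong to $\mathrm{opt}(G)$, so this saving is not available to our argument.
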